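# A Direct Proof of Manifold Identification for Inexact Successive Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee showed that inexact successive quadratic approximation (ISQA) identifies the active manifold of a convex, partly smooth regularizer near a nondegenerate critical point. The theorem assumes uniformly bounded and uniformly positive definite quadratic terms, a subproblem solver that ends with a suitable proximal step, a small optimal model decrease, and a unit step. We prove it directly and in full, without invoking any identification result. The displacement of the new iterate from a nearest point of the manifold makes a non-acute angle with a perturbation of every signed coordinate vector, so it is zero. We also give a short proof of Lee's local superlinear convergence theorem for the accelerated method ISQA⁺ with unit Newton steps. When the restricted objective has a Lipschitz Hessian, sharpness at a single point with exponent above $1/3$ forces that Hessian to be positive definite, and both cases of the theorem follow from one estimate.

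**Keywords** Manifold identification · Partial smoothness · Inexact proximal Newton method · Superlinear convergence

## 1 Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+\Psi(x), \tag{1}
$$
in which $f$ is continuously differentiable and $\Psi$ is convex, proper and closed. From an iterate $x^t\in\operatorname{dom}\Psi$, ISQA moves along an approximate minimizer $p^t$ of the model
$$
Q_t(p):=\langle\nabla f(x^t),p\rangle+\tfrac12\langle p,H_tp\rangle+\Psi(x^t+p)-\Psi(x^t). \tag{2}
$$
Proximal Newton and proximal quasi-Newton methods have this form.

Many regularizers are smooth along a manifold $\mathcal M$ through a solution. Once the iterates reach $\mathcal M$, a smooth method can take over. A small error in the value of (2) does not guarantee that they ever do. The main theorem of Lee [8, Theorem 2], also stated as [9, Theorem 3], gives conditions under which they do, the essential one being that the solver for (2) ends with a proximal step.

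We prove this theorem in two short steps. Lemma 1 shows that a point near a nondegenerate critical point lies on $\mathcal M$ if it has a subgradient near the critical one. A midpoint inequality for (2) then shows that the new iterate is such a point. Apart from the definitions, we use only first-order optimality conditions, monotonicity of $\partial\Psi$, and the existence of a minimizer on a closed ball. Lemma 1 also leads to a short proof of the convergence rates in [9, Theorem 4].

### 1.1 Related Work

Partial smoothness is due to Lewis [10]. Hare and Lewis [6, Theorem 5.3] and Lewis and Zhang [11, Theorem 4.10] showed that, with prox-regularity and nondegeneracy, it implies identification. Other treatments are [5] and [12]. Lee's proof argues by contradiction. It constructs a sequence along which $\operatorname{dist}(0,\partial F)$ tends to zero, and passes it through two lemmas, which supply convergence of function values and transfer the question from $F$ to $\Psi$. The geometric work is then done by [11].

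The closest earlier work is that of Wu, Lee and Xie [13, Lemma 3.5], who give the shortest proof of the geometric step that we know. They use the inverse function theorem to write $\mathcal M$ as a graph over its tangent space. They then take a sequence of counterexamples, extract a limit of its normalized displacements from the graph, and reach a contradiction by testing a subgradient chosen for that limit. Their comparison of subgradients on and off the manifold, through inner semicontinuity and monotonicity, is also at the center of our proof, and we do not claim it as new.

We remove the steps around that comparison. An arbitrary nearest point replaces the graph construction, since neither uniqueness nor smoothness of the projection is needed. Finitely many test vectors, fixed in advance, replace the sequence, the limit direction and the contradiction. Lee's two lemmas and the second argument by contradiction also disappear, and convergence of function values plays no role. For Lemma 1 alone, the saving over [13] is more in tools than in length. The result in [13] also covers prox-regular functions, whereas we treat the convex case needed for (1).

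The other ingredients have precedents too. Subgradients are paired with the displacement from a nearest point in the aiming inequality of Davis, Drusvyatskiy and Jiang [3], for manifolds already assumed identifiable. Testing against signed coordinate vectors is standard in direct search [7]. Section 4 uses the classical inexact Newton estimate [4], and combines it with a proximal gradient step as in [8] and in Bareilles, Iutzeler and Malick [1]. What we add there is the observation that the hypotheses of [9, Theorem 4] already make the restricted Hessian nonsingular.

### 1.2 Outline

Section 2 describes the algorithm and proves the geometric lemma. Section 3 proves the identification theorem. Section 4, which is not needed for that theorem, treats superlinear convergence.

## 2 Preliminaries

Norms are Euclidean. For a symmetric matrix $\Lambda\succ0$, let
$$
\operatorname{prox}^{\Lambda}_{\Psi}(u):=\arg\min_z\ \tfrac12\langle z-u,\Lambda(z-u)\rangle+\Psi(z).
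$$
We omit the superscript when $\Lambda=I$. We use the following basic facts of convex analysis [2]:
$$
z=\operatorname{prox}^{\Lambda}_{\Psi}(u)\iff\Lambda(u-z)\in\partial\Psi(z), \tag{3}
$$
$$
\langle g-v,z-w\rangle\le0\qquad\text{for all }v\in\partial\Psi(z),\ g\in\partial\Psi(w). \tag{4}
$$
The first is the optimality condition for the proximal mapping. The second is the sum of two subgradient inequalities.

### 2.1 Algorithmic Framework

The matrices $H_t$ are symmetric, and there are constants $M\ge m>0$ with
$$
mI\preceq H_t\preceq MI\qquad\text{for all }t. \tag{5}
$$
Thus $Q_t$ has a unique minimizer $p^{t*}$, and $Q_t^*:=Q_t(p^{t*})\le Q_t(0)=0$. ISQA finds $p^t$ with
$$
Q_t(p^t)-Q_t^*\le\eta\,|Q_t^*| \tag{6}
$$
and sets $x^{t+1}=x^t+\alpha_tp^t$. For fixed $\beta,\gamma\in(0,1)$, the step size $\alpha_t$ is the first of $1,\beta,\beta^2,\dots$ such that
$$
F(x^t+\alpha_tp^t)\le F(x^t)+\gamma\alpha_tQ_t(p^t).
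$$
Lee takes $\eta\in[0,1)$. We also allow $\eta=1$, because we use (6) only through its consequence $Q_t(p^t)\le0$.

### 2.2 Basic Properties

We describe manifolds by parameterizations, which is equivalent to the usual description by equations. A set $\mathcal M$ is a $C^j$ manifold around $x^*\in\mathcal M$ if there is a $C^j$ map $\phi$, with $\phi(0)=x^*$ and $D\phi(0)$ injective, that takes an open neighborhood of $0\in\mathbb R^k$ homeomorphically onto a neighborhood of $x^*$ in $\mathcal M$. The tangent and normal spaces at $x^*$ are $T:=\operatorname{range}D\phi(0)$ and $N:=T^\perp$.

**Definition 1 (Partly smooth).** The convex function $\Psi$ is partly smooth at $x^*$ relative to $\mathcal M\ni x^*$ if $\partial\Psi(x^*)\ne\emptyset$ and:

1. $\mathcal M$ is a $C^2$ manifold around $x^*$, on which $\Psi$ is $C^2$;
2. the affine hull of $\partial\Psi(x^*)$ is a translate of $N$;
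3. the restriction of $\partial\Psi$ to $\mathcal M$ is continuous at $x^*$.

From item 1 we need only a $C^1$ parameterization. From item 3 we need only inner semicontinuity: for each $g^*\in\partial\Psi(x^*)$,
$$
\operatorname{dist}(g^*,\partial\Psi(w))\to0\qquad\text{as }w\to x^*\text{ in }\mathcal M. \tag{7}
$$

**Lemma 1.** *Let the convex function $\Psi$ be partly smooth at $x^*$ relative to $\mathcal M$, and let $v^*\in\operatorname{relint}\partial\Psi(x^*)$. There is $r>0$ such that*
$$
v\in\partial\Psi(z),\quad\|z-x^*\|\le r,\quad\|v-v^*\|\le r\qquad\Longrightarrow\qquad z\in\mathcal M.
$$

*Proof.* Let $E$ consist of an orthonormal basis of $T$, an orthonormal basis of $N$, and their negatives. By item 2 of Definition 1 and the choice of $v^*$, there is $\kappa>0$ with $v^*+\kappa e\in\partial\Psi(x^*)$ for all $e\in E\cap N$.

Take $z$ and $v$ as in the statement, with $r$ still to be chosen. Let $\xi$ minimize $\|z-\phi(\xi)\|^2$ over a fixed closed ball about $0$ in the domain of $\phi$. Put $w:=\phi(\xi)\in\mathcal M$ and $d:=z-w$. Since $\|d\|\le\|z-x^*\|$, we have $\|w-x^*\|\le2r$. Hence $\xi=\phi^{-1}(w)\to0$ as $r\to0$, uniformly in $z$. For small $r$ the minimizer is therefore interior, and $D\phi(\xi)^\top d=0$.

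We claim that, for small enough $r$, every $e\in E$ admits a vector $a$ with
$$
\langle a,d\rangle\le0\qquad\text{and}\qquad\|a-e\|\le\frac1{2\sqrt n}.
$$

- If $e\in T$, write $e=D\phi(0)b$ and take $a:=D\phi(\xi)b$. Then $\langle a,d\rangle=0$, and $a$ is as close to $e$ as required because $D\phi$ is continuous.
- If $e\in N$, then for small $r$, (7) gives $g\in\partial\Psi(w)$ within $\kappa/(4\sqrt n)$ of $v^*+\kappa e$. Take $a:=(g-v)/\kappa$. Then $\langle a,d\rangle\le0$ by (4), and $\|a-e\|\le1/(4\sqrt n)+r/\kappa$.

As $E$ is finite, one $r>0$ serves for all $e$, independently of $z$ and $v$.

Now choose $e\in E$ with $\langle e,d\rangle\ge\|d\|/\sqrt n$, which is possible because $E$ is an orthonormal basis of $\mathbb R^n$ together with its negatives. Then
$$
\frac{\|d\|}{\sqrt n}\le\langle e-a,d\rangle\le\frac{\|d\|}{2\sqrt n}.
$$
So $d=0$, and $z=w\in\mathcal M$. ∎

We apply the lemma at a point $x^*$ satisfying the nondegeneracy condition
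$$
v^*:=-\nabla f(x^*)\in\operatorname{relint}\partial\Psi(x^*), \tag{8}
$$
that is, $0\in\operatorname{relint}\partial F(x^*)$.

## 3 Manifold Identification of ISQA

The following is Lee's identification theorem.

**Theorem 1.** *Let $\Psi$ be convex, proper, closed, and partly smooth relative to $\mathcal M$ at a point $x^*$ satisfying (8). Let $\nabla f$ be $L$-Lipschitz near $x^*$. Suppose that ISQA is run with (5) and (6) for some $\eta\in[0,1]$, and that*
$$
x^t+p^t=\operatorname{prox}^{\Lambda_t}_{\Psi}\Big(y^t-\Lambda_t^{-1}\big(\nabla f(x^t)+H_t(y^t-x^t)+s^t\big)\Big), \tag{9}
$$
*where $\Lambda_t$ is symmetric, $0\prec\Lambda_t\preceq M_1I$, and*
$$
\|y^t-x^t-p^{t*}\|\le\eta_1|Q_t^*|^\nu,\qquad\|s^t\|\le R\big(\|y^t-x^t-p^{t*}\|\big). \tag{10}
$$
*Here $M_1,\nu>0$ and $\eta_1\ge0$ are constants, and $R:[0,\infty)\to[0,\infty)$ is continuous with $R(0)=0$. Then there are $\epsilon,\delta>0$, independent of $t$ and $\eta$, such that*
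$$
\|x^t-x^*\|\le\epsilon,\quad|Q_t^*|\le\delta,\quad\alpha_t=1\qquad\Longrightarrow\qquad x^{t+1}\in\mathcal M.
$$

*Proof.* Assume the three conditions on the left, with $\epsilon$ small enough for the Lipschitz bound to apply. If $Q_t(p)\le0$, then convexity of $\Psi$ and (5) give
$$
-\delta\le Q_t(p/2)\le\tfrac12Q_t(p)-\tfrac18\langle p,H_tp\rangle\le-\tfrac m8\|p\|^2. \tag{11}
$$
This applies to both $p^t$ and $p^{t*}$. Together with (10), it puts both $x^{t+1}=x^t+p^t$ and $y^t$ within distance
$$
\sigma:=\sqrt{8\delta/m}+\eta_1\delta^\nu
$$
of $x^t$. By (3) and (9),
$$
v:=\Lambda_t(y^t-x^{t+1})-\nabla f(x^t)-H_t(y^t-x^t)-s^t\in\partial\Psi(x^{t+1}).
$$
The triangle inequality now yields
$$
\|x^{t+1}-x^*\|\le\epsilon+\sigma,\qquad\|v-v^*\|\le L\epsilon+(M+2M_1)\sigma+\max_{[0,\sigma]}R.
$$
Both bounds tend to zero with $(\epsilon,\delta)$. Choose $\epsilon$ and $\delta$ so that both are at most the radius $r$ of Lemma 1. Then $x^{t+1}\in\mathcal M$. ∎

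## 4 Superlinear Convergence of ISQA⁺

After identification, Lee's method ISQA⁺ enters a smooth stage that alternates a Newton step on the manifold with a proximal gradient step. We consider this stage when $\mathcal M$ has been correctly identified, meaning that at points of $\mathcal M$ near $x^*$ the method works with $\mathcal M$ and the fixed parameterization $\phi$. Write $F_\phi:=F\circ\phi$, and fix $c>0$ and $\rho\in(0,1]$.

- **Newton step.** At $x=\phi(\xi)$, set $g:=\nabla F_\phi(\xi)$ and $B:=\nabla^2F_\phi(\xi)+c\|g\|^\rho I$. Find $q$ with
$$
\|Bq+g\|\le0.1\min\{\|g\|,\|g\|^{1+\rho}\}. \tag{12}
$$
The unit step is $x^+=\phi(\xi+q)$.
- **Proximal gradient step.** Set $x^+=\operatorname{prox}_{\tau\Psi}(x-\tau\nabla f(x))$, with $\tau$ taken from a fixed compact subinterval of $(0,\infty)$.

The method returns to ISQA if the proximal gradient step leaves the manifold or the Newton step fails to decrease $F$.

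The sharpness condition of [9, Theorem 4], with the parameter of $x^*$ translated to $0$, is that for some $\zeta,\theta>0$,
$$
F_\phi(\xi)-F_\phi(0)\ge\zeta\|\xi\|^{1/\theta}\qquad\text{for all }\xi\text{ near }0. \tag{13}
$$
That theorem gives two-step convergence of order $1+\rho$ when $\theta=1/2$, and two-step superlinear convergence when $\theta\ge3/8$ and $\rho=0.69$. The next result contains both cases.

**Theorem 2.** *Let $\Psi$ be convex, proper, closed, and partly smooth relative to $\mathcal M$ at a point $x^*$ satisfying (8). Let $\nabla f$ be $L$-Lipschitz. Suppose that $F_\phi$ has a Lipschitz Hessian near $0$ and satisfies (13) with $\theta>1/3$. For every $\rho\in(0,1]$ there is a neighborhood $V$ of $x^*$ with the following property. If ISQA⁺ is in the smooth stage described above at $x^{t_0}\in V\cap\mathcal M$, and takes unit Newton steps from then on, then $x^t=\phi(\xi^t)\in\mathcal M$ for all $t\ge t_0$, $x^t\to x^*$, and*
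$$
\|x^{t+2}-x^*\|=O\big(\|x^t-x^*\|^{1+\rho}\big),\qquad\|\nabla F_\phi(\xi^{t+2})\|=O\big(\|\nabla F_\phi(\xi^t)\|^{1+\rho}\big).
$$

*Proof.* By (13), $\nabla F_\phi(0)=0$. For a unit vector $u$ and small $s>0$, Taylor's formula gives
$$
\zeta s^{1/\theta}\le\tfrac12s^2\langle u,\nabla^2F_\phi(0)u\rangle+O(s^3).
$$
Since $1/\theta<3$, the inner product must be positive. Thus $\nabla^2F_\phi\succeq\lambda I$ near $0$ for some $\lambda>0$. Writing $\asymp$ for equality up to positive constant factors, we obtain, near $0$,
$$
\|\nabla F_\phi(\xi)\|\asymp\|\xi\|\asymp\|\phi(\xi)-x^*\|,\qquad F_\phi(\xi)-F_\phi(0)\asymp\|\xi\|^2. \tag{14}
$$

For a Newton step, (12), the Lipschitz continuity of the Hessian, and (14) give
$$
B(\xi+q)=(Bq+g)+\big(\nabla^2F_\phi(\xi)\xi-g\big)+c\|g\|^\rho\xi=O\big(\|\xi\|^{1+\rho}\big).
$$
As $B\succeq\lambda I$, it follows that $\|\xi+q\|=O(\|\xi\|^{1+\rho})$. By (14), the step strictly decreases $F$ when $\xi\ne0$ is small.

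A proximal gradient step fixes $x^*$, by (3) and (8). The proximal mapping is nonexpansive by (3) and (4), so $\|x^+-x^*\|\le(1+\tau L)\|x-x^*\|$. Hence the subgradient
$$
(x-x^+)/\tau-\nabla f(x)\in\partial\Psi(x^+)
$$
is within $O(\|x-x^*\|)$ of $v^*$. Lemma 1 gives $x^+\in\mathcal M$ for $x$ near $x^*$.

Put $e_t:=\|x^t-x^*\|$. Both steps fix $x^*$, and so does an ISQA step, by (11) with $\delta=0$. So if an iterate equals $x^*$, all later ones do. Until that happens, the estimates above provide $C\ge1$ and $r_0\in(0,1]$ such that a step from $x^t\in\mathcal M$ with $e_t\le r_0$ stays on $\mathcal M$ and in the smooth stage, with
$$
e_{t+1}\le Ce_t^{1+\rho}\quad\text{(Newton)},\qquad e_{t+1}\le Ce_t\quad\text{(proximal gradient)}.
$$
Two consecutive such steps, in either order, give $e_{t+2}\le C^{2+\rho}e_t^{1+\rho}$.

Let $V$ be the ball about $x^*$ of a radius $r_1>0$ with $Cr_1\le r_0$ and $C^{2+\rho}r_1^\rho\le1/2$. By induction, $e_{t_0+2j}\le2^{-j}r_1$ and $e_{t_0+2j+1}\le2^{-j}r_0$ for all $j\ge0$. Therefore $x^t\to x^*$, and the two-step bound holds for every $t\ge t_0$. The gradient bound follows from (14). ∎

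The restriction $\theta>1/3$ cannot be relaxed to $\theta\ge1/3$. Take $\Psi=0$, $\mathcal M=\mathbb R$, $\phi$ the identity, and $f(x)=|x|^3$ near $0$. All the other hypotheses hold. The unit Newton step with $Bq=-g$ retains at least half of $|x|$, and the proximal gradient step multiplies $x$ by $1-3\tau|x|$, so convergence is not superlinear.

As in [9], condition (13) measures distance to a single point. Theorem 2 allows $F$ to lack strong convexity in the ambient space, but it makes no claim about growth measured by the distance to a set of nonisolated minimizers.

## References

1. G. Bareilles, F. Iutzeler, J. Malick. Newton acceleration on manifolds identified by proximal-gradient methods. arXiv:2012.12936.
2. H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
3. D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.
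4. R. S. Dembo, S. C. Eisenstat, T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.* 19 (1982), 400–408.
5. D. Drusvyatskiy, A. S. Lewis. Optimality, identifiability, and sensitivity. arXiv:1207.6628.
6. W. L. Hare, A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11 (2004), 251–266.
7. T. G. Kolda, R. M. Lewis, V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Rev.* 45 (2003), 385–482.
8. C.-p. Lee. Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification. arXiv:2012.02522.
9. C.-p. Lee. Slides of a talk presenting [8].
10. A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13 (2002), 702–725.
11. A. S. Lewis, S. Zhang. Partial smoothness, tilt stability, and generalized Hessians. *SIAM J. Optim.* 23 (2013), 74–94.
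12. Z. Qin, J. Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540.
13. H. Wu, C.-p. Lee, Y. Xie. Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness. arXiv:2605.02754.
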